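# Orthogonal Matching Pursuit With Noise: A Short Proof of Exact Support Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cai and Wang (2011) showed that orthogonal matching pursuit (OMP), stopped at the noise level, finds the support of a sparse signal whose nonzero coefficients are large enough. We give a short, self-contained proof of the strongest form of their theorem, which assumes only the exact recovery condition and contains the mutual incoherence form. The noise is split once, before the algorithm starts. Two one-line inequalities then exclude both wrong selections and early stopping, for bounded and Gaussian noise alike. The proof also lowers the required signal magnitude by a factor of up to two and removes a factor of the sparsity from the failure probability.**

***Index Terms*—Exact recovery condition, greedy algorithms, mutual incoherence, orthogonal matching pursuit (OMP), stopping rules, support recovery.**

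## I. Introduction

Deciding which columns of a matrix produced a noisy observation is a basic task in statistics and signal processing. The data are

$$y=X\beta+\epsilon, \tag{1}$$

where $X\in\mathbb R^{n\times p}$ is a fixed matrix whose columns $X_1,\dots,X_p$ have unit length and $p\ge2$. The object sought is the support $T=\{i:\beta_i\ne0\}$, of size $k\ge1$.

Two assumptions on $X$ are common. The *Mutual Incoherence Property* (MIP) asks that $\mu=\max_{i\ne j}|X_i'X_j|$ be less than $1/(2k-1)$. The weaker *Exact Recovery Condition* (ERC) of Tropp (2004) asks that a constant $\gamma$, defined in Section III, be positive. Under the MIP, $\gamma\ge1-(2k-1)\mu$.

The main theorem of Cai and Wang (2011) says that OMP, stopped at the noise level $b$, returns exactly $T$ if

$$|\beta_i|\ge 2b/\gamma\qquad\text{for all } i\in T. \tag{2}$$

This is their Proposition 1 for $\ell_2$ bounded noise, and their Remark 4 for Gaussian noise, where it holds with high probability. Their Theorems 1 and 8 are the consequences in which $\gamma$ is replaced by $1-(2k-1)\mu$.

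The present paper gives a simpler proof of this full statement. We compare OMP with the least squares fit $\theta$ on the true support. The key fact is that *some missing variable $X_i$ always has correlation at least $\lambda|\theta_i|$ with the residual*, where $\lambda$ is the least eigenvalue of the Gram matrix of the true columns. This takes one line to prove and contains no noise term.

The ingredients have precedents, chiefly in Tropp (2004) and Zhang (2009). The contribution is their reduction to one short lemma, together with the improved bounds. For the special case of the MIP with $\ell_2$ bounded noise, Donoho, Elad, and Temlyakov (2006) already have a comparably short argument. For that case taken alone we claim a better constant, not a shorter proof.

Section II recalls the algorithm and Section III states the results. Section IV compares the argument with earlier ones. The key lemma is proved in Section V, and Section VI deduces the theorems from it.

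## II. The OMP Algorithm

Start from the empty set $c_0$ and the residual $r_0=y$. For $t=1,2,\dots$ do the following.

- Step 1: Choose any index maximizing $|X_j'r_{t-1}|$, and add it to $c_{t-1}$ to form $c_t$.
- Step 2: Let $r_t$ be $y$ minus its orthogonal projection onto the span of $\{X_i:i\in c_t\}$.
- Step 3: If $r_t$ meets the stopping rule, return $c_t$.

The residual is orthogonal to every selected column. All results below hold however ties are broken.

## III. Stopping Rules and Recovery Guarantees

Let $X(T)$ be the submatrix of columns indexed by $T$, and let $V$ be its column space. Let $\lambda\le1$ be the least eigenvalue of $X(T)'X(T)$, so that

$$\|Xh\|_2^2\ge\lambda\|h\|_2^2\qquad\text{for all $h$ supported on } T. \tag{3}$$

When $\lambda>0$, the projection of a column $X_j$ onto $V$ equals $Xa_j$ for a unique vector $a_j$ supported on $T$. Put

$$M=\max_{j\notin T}\|a_j\|_1,\qquad \gamma=(1-M)\lambda,$$

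with $M=0$ if there is no such $j$. The ERC is the requirement that $\lambda>0$ and $M<1$. The following known estimate (Tropp, 2004; Cai and Wang, 2011) serves only to pass from the ERC to the MIP. We prove it in Section VI.

*Lemma 1:* If $\mu<\frac1{2k-1}$, then the ERC holds, $\lambda\ge1-(k-1)\mu$, and $\gamma\ge1-(2k-1)\mu$.

In our results the constant $2/\gamma$ of (2) is replaced by

$$\kappa=\frac1\gamma+\frac1{\sqrt\lambda}.$$

Since $\gamma\le\lambda\le\sqrt\lambda\le1$,

$$\kappa\le 2/\gamma,\qquad\text{with equality only if }\gamma=1. \tag{4}$$

Under the MIP we have $\lambda>1/2$, and so also $\kappa<\frac1{1-(2k-1)\mu}+\sqrt2$.

### A. $\ell_2$ Bounded Noise

*Theorem 1:* Assume the ERC and $\|\epsilon\|_2\le b_2$, where $b_2>0$. If $|\beta_i|>\kappa b_2$ for all $i\in T$, then OMP with the stopping rule $\|r_t\|_2\le b_2$ returns $T$. When $\|\epsilon\|_2<b_2$, it suffices that $|\beta_i|\ge\kappa b_2$.

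*Remark 1:* By (4) and Lemma 1, the magnitude hypothesis follows from $|\beta_i|\ge2b_2/\gamma$ when $\gamma<1$. It follows from

$$|\beta_i|\ge\frac{2b_2}{1-(2k-1)\mu}$$

when $0<\mu<\frac1{2k-1}$. These are Proposition 1 and Theorem 1 of Cai and Wang (2011). In the remaining cases, $\gamma=1$ and $\mu=0$ respectively, we obtain their statements with a strict inequality, and this correction is necessary. For $X=I_2$, $\beta=(2b_2,2b_2)'$ and $\epsilon=(0,-b_2)'$, OMP stops after selecting only $X_1$.

### B. $\ell_\infty$ Bounded Noise

*Theorem 2:* Assume the ERC and $\|X'\epsilon\|_\infty\le b_\infty$, where $b_\infty>0$. If $|\beta_i|>(2/\gamma+\sqrt k/\lambda)\,b_\infty$ for all $i\in T$, then OMP with the stopping rule $\|X'r_t\|_\infty\le2b_\infty$ returns $T$.

*Remark 2:* This bound on $|\beta_i|$ is at most $(2+\sqrt k)b_\infty/\gamma$, which is below the bound in Theorem 4 of Cai and Wang (2011). That theorem stops at $b_\infty$ rather than $2b_\infty$, but Wen *et al.* (2017) observed that such a rule can fail. For instance, take $n=p=2$, $X_1'X_2=\mu\in(0,1)$, $X'\epsilon=(-b_\infty,b_\infty)'$ and $\beta=(\beta_1,0)'$ with $\beta_1$ large. Then $X_2'r_1=(1+\mu)b_\infty$, so OMP goes on to select $X_2$.

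### C. Gaussian Noise

*Theorem 3:* Assume the ERC and $\epsilon\sim N(0,\sigma^2I_n)$ with $\sigma>0$. Let $\eta\ge0$ and $\tau=\sigma\sqrt{2(1+\eta)\log p}$. If $|\beta_i|\ge\kappa\tau$ for all $i\in T$, then OMP with the stopping rule $\|X'r_t\|_\infty\le\tau$ returns $T$ with probability at least

$$1-\frac1{p^{\eta}\sqrt{\pi(1+\eta)\log p}}.$$

*Remark 3:* By (4) and Lemma 1, this contains Theorem 8 and Remark 4 of Cai and Wang (2011), whose failure probability is $k/(p^\eta\sqrt{2\log p})$. Their Theorem 7 follows from the last sentence of Theorem 1 with $b_2=\sigma\sqrt{n+2\sqrt{n\log n}}$, by the standard chi-square tail bound $P(\|\epsilon\|_2\ge b_2)\le1/n$ (Cai, Xu, and Zhang, 2009).

## IV. Discussions

Cai and Wang (2011) split the residual at each step into $(I-P_t)X\beta$ and $(I-P_t)\epsilon$, where $P_t$ projects onto the selected columns. They then use five ingredients:

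1. a quoted inequality of Tropp for the incorrect columns;
2. an eigenvalue bound for a Schur complement, proved by block inversion;
3. a comparison of $\ell_2$ and $\ell_\infty$ norms on the missing variables;
4. a separate estimate against early stopping for each rule;
5. a Gaussian tail bound at each step.

Our proof derives the first in one line and does without the next three. It replaces the last by a single event that does not involve the algorithm. This also closes a gap: their tail bound treats $P_t$ as fixed, although $P_t$ depends on $\epsilon$.

The shortest earlier argument we know is that of Donoho, Elad, and Temlyakov (2006, Theorem 5.1). As Herzet, Drémeau, and Soussen (2016) point out, it already gives the MIP guarantee for $\ell_2$ bounded noise. One writes the residual as $Xg+\epsilon$ with $g$ supported on $T$. The column with the largest $|g_i|$ then has correlation at least $(1-(k-1)\mu)\|g\|_\infty-b_2$, and an incorrect column has at most $k\mu\|g\|_\infty+b_2$.

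That argument relies on diagonal dominance and does not reach (2). Suppose four correct columns have pairwise inner products $1/2$ and are orthogonal to all other columns. Then $\gamma=1/2$. Yet for the coefficients $(3,-2,-2,-2)$, the column with the largest coefficient is orthogonal to $X\beta$.

Ben-Haim, Eldar, and Elad (2010) applied the largest-coefficient method to Gaussian noise with $k$ known. Amiraz, Krauthgamer, and Nadler (2021) sharpened its constant and considered the stopping rule. The termination step in their arXiv version uses $\|X'r_k\|_\infty\le\|X'\epsilon\|_\infty$, which can fail by Remark 2, so it needs a further probability estimate. Makurin *et al.* (2026) use the same method for $\ell_\infty$ bounded noise. Under coherence assumptions and with a different stopping threshold, they avoid the $\sqrt k$ of Theorem 2.

We borrow three ideas. Splitting $y$ along $V$, and the resulting inequality (7) below, come from Tropp (2004); see also Tropp, Gilbert, and Strauss (2006). Using the least squares fit on $T$ to control random noise comes from Zhang (2009), the work closest to ours in method. As reported by Cai and Wang, his magnitude bound has the constant 3 in place of 2 and a larger logarithmic term. Finally, weighting the correlations by the missing coefficients is a standard device for greedy algorithms, used for example by Zhang (2009) and Wen *et al.* (2017). Here the weighted sum is compared term by term with $\lambda\sum\theta_i^2$, so no projected Gram matrix has to be studied.

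## V. Why the OMP Algorithm Succeeds

Assume the ERC and write

$$y=X\theta+w,\qquad \theta\text{ supported on }T,\quad w\perp V. \tag{5}$$

Thus $\theta$ is the least squares fit on the true support and $w$ is its residual.

*Lemma 2:* Suppose $\|X'w\|_\infty\le b$ and $|\theta_i|>b/\gamma$ for all $i\in T$. Then $k$ steps of OMP give $c_k=T$ and $r_k=w$, and

$$\|r_t\|_2\ge\|X'r_t\|_\infty>b\qquad\text{for }0\le t<k.$$

*Proof:* Suppose $t<k$ and $c_t$ consists of $t$ elements of $T$, as is true for $t=0$. Put $U=T\setminus c_t$, $r=r_t$ and $m=\|X'r\|_\infty$. Only selected columns have been subtracted from $y$. Hence $r=Xh+w$, where $h$ is supported on $T$ and agrees with $\theta$ on $U$.

Since $r$ is orthogonal to the selected columns and $w\perp V$, (3) gives

$$\sum_{i\in U}\theta_i\,X_i'r=(Xh)'r=\|Xh\|_2^2\ge\lambda\sum_{i\in U}\theta_i^2. \tag{6}$$

So some $i\in U$ has $|X_i'r|\ge\lambda|\theta_i|$, and therefore $\|r\|_2\ge m>b/(1-M)\ge b$.

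For $j\notin T$ we have $X_j'Xh=(Xa_j)'Xh=(Xa_j)'r$, so

$$|X_j'r|=|a_j'X'r+X_j'w|\le Mm+b<m. \tag{7}$$

The next index thus lies in $T$, and it is new because $m>0$. By induction $c_k=T$, and then $r_k=w$ by (5). ∎

The lemma explains the factor 2 in (2). A coefficient needs $b/\gamma$ to beat the noise outside $V$. As we now show, it loses at most $b/\sqrt\lambda\le b/\gamma$ to the noise inside $V$.

## VI. Proofs

By (1) and (5), $\epsilon=X(\theta-\beta)+w$ is the orthogonal decomposition of $\epsilon$ along $V$. Neither part is longer than $\epsilon$, so (3) gives

$$\sqrt\lambda\,|\theta_i-\beta_i|\le\|\epsilon\|_2,\qquad |X_j'w|\le\|w\|_2\le\|\epsilon\|_2\qquad\text{for all } i,j. \tag{8}$$

### A. Proof of Theorem 1

By (8), $\|X'w\|_\infty\le b_2$ and $|\theta_i|\ge|\beta_i|-\|\epsilon\|_2/\sqrt\lambda>b_2/\gamma$ for $i\in T$. By Lemma 2, OMP reaches $T$ without stopping early. It stops there because $\|r_k\|_2=\|w\|_2\le b_2$. ∎

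### B. Proof of Theorem 2

Let $\delta=\theta-\beta$. Then

$$\lambda\|\delta\|_2^2\le\|X\delta\|_2^2=\delta'X'\epsilon\le\sqrt k\,b_\infty\|\delta\|_2,$$

so $|\theta_i|\ge|\beta_i|-\sqrt k\,b_\infty/\lambda>2b_\infty/\gamma$ for $i\in T$. Also $X_j'w=0$ for $j\in T$, while for $j\notin T$

$$|X_j'w|=|(X_j-Xa_j)'\epsilon|\le(1+M)b_\infty\le2b_\infty.$$

Lemma 2 applies with $b=2b_\infty$, and $r_k=w$ meets the stopping rule. ∎

### C. Proof of Theorem 3

Define $z_i=\sqrt\lambda(\theta_i-\beta_i)$ for $i\in T$ and $z_i=X_i'w$ for $i\notin T$. Each $z_i$ is a fixed linear functional of $\epsilon$, of norm at most one by (8). It is therefore centered Gaussian with variance at most $\sigma^2$. The standard normal tail bound $P(|Z|\ge s)\le\sqrt{2/\pi}\,s^{-1}e^{-s^2/2}$, with $s=\tau/\sigma$, and a union bound over the $p$ indices give

$$P\Big(\max_i|z_i|\ge\tau\Big)\le\frac1{p^\eta\sqrt{\pi(1+\eta)\log p}}.$$

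Outside this event, $\|X'w\|_\infty<\tau$ and $|\theta_i|>\kappa\tau-\tau/\sqrt\lambda=\tau/\gamma$ for $i\in T$. Lemma 2 applies with $b=\tau$, and $r_k=w$ meets the stopping rule. ∎

### D. Proof of Lemma 1

Every $h$ supported on $T$ satisfies $\|h\|_1^2\le k\|h\|_2^2$. Hence

$$\|Xh\|_2^2\ge\|h\|_2^2-\mu\big(\|h\|_1^2-\|h\|_2^2\big)\ge(1-(k-1)\mu)\|h\|_2^2,$$

so $\lambda\ge1-(k-1)\mu>0$. For $j\notin T$,

$$\lambda\|a_j\|_1^2\le k\|Xa_j\|_2^2=k\,X_j'Xa_j\le k\mu\|a_j\|_1.$$

Thus $\lambda M\le k\mu$, and $\gamma=\lambda-\lambda M\ge1-(2k-1)\mu>0$. ∎
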